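# Ranking by Projecting Needs Almost One Feature per Instance

Claude

*Autonomous unpublished manuscript*

We study how many features are needed to rank instances by one linear score and a set of thresholds. With two ranks separated by a hyperplane in $\mathbb{R}^d$, $d$ features suffice. We show that a third rank raises this number almost to the number of instances. Take $N$ random points in the $d$-dimensional cube, and let each user mark off her top and bottom ranks by two hyperplanes. Up to logarithmic factors, every feature map that gives each user a correct linear score has dimension at least $N^{1-4/(d+1)}$, and dimension $N^{1-1/d}$ always suffices. The lower bound assumes no margin and no bound on the scores. It also holds for a complete rating table on which classifying pairs needs a constant number of features. On the same problems, the PRank algorithm can be forced to make nearly as many mistakes as there are instances, with every normalized kernel.

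## 1 Introduction

A rating on a scale of $k$ ranks answers $k-1$ binary questions, each asking whether the rank exceeds some level. We call these questions the *cuts* of the rating. One way to learn ratings is to learn each cut separately (Frank & Hall, 2001). Another is to learn a classifier of pairs (Cohen, Schapire, & Singer, 1999). The most common is to map each instance to a feature vector, project the vector on one direction, and divide the line into $k$ intervals. Crammer and Singer (2005) called this ranking by projecting and gave an online algorithm for it, PRank. The same model underlies cumulative link regression (McCullagh, 1980) and large-margin ordinal regression (Herbrich, Graepel, & Obermayer, 2000; Shashua & Levin, 2002).

Collaborative filtering illustrates the model well. Every movie gets one feature vector, and every user gets her own direction and thresholds (Rennie & Srebro, 2005). The boundaries between a user's ranks are then parallel. The usual remedy for this restriction is a kernel or a learned embedding. We ask whether the remedy works: if every cut is a simple classification problem, is there a feature map of moderate size in which the cuts become parallel?

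The answer is no, by nearly the largest possible amount. One feature per instance represents any ratings of $N$ instances. We prove that for every $\varepsilon>0$ there is a constant $d$ such that three ranks, with cuts that are halfspaces in $\mathbb{R}^d$, require $N^{1-\varepsilon}$ features. Random instances have this property, and so does an explicit grid. The feature map may be designed with full knowledge of all ratings, and it need only succeed for 1 percent of the users, drawn from a suitable distribution.

The main difficulty is that ratings constrain only the order of the scores. Scores in the top and bottom ranks can be arbitrarily large, so bounds on approximate matrix rank do not apply. We show that every linear space of functions of small dimension extrapolates stably across most hyperplanes. Bounded scores on the middle rank therefore control the scores just beyond it. This turns a bound on the dimension into a bound on a norm, which a Fourier argument then contradicts.

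Section 2 defines the ranking problems. Section 3 proves the lower bound on the dimension, and section 4 proves a lower bound on the mistakes of PRank. Section 5 gives the upper bound, and section 6 lists what remains open.

We first describe the closest earlier work. For two ranks, the least dimension is essentially the sign rank (Forster, 2002; Ben-David, Eiron, & Simon, 2002). Lienkaemper (2023) bounds the dimension of order-preserving scores by the sign ranks of the cuts and of the pairwise comparisons, and obtains examples of order $\sqrt N$. Rozonoyer et al. (2026) obtain a linear bound when all $N!$ orders must be realized. Agarwal, Agrawal, Basu, Garg, and Shiragur (2026) separate single-vector from multivector retrieval by a sign-rank bound of $\exp(\Omega(\log^{1/3}N))$. In these results some associated binary problem is already hard. Weller, Boratko, Naim, and Lee (2025) and Jayaram, Lin, Mirrokni, and Woodruff (2026) prove bounds that assume a margin or accurate score values.

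Less is known when the cuts are easy. Milidiú and Rocha (2019) give four points whose cuts are separable by lines but not by parallel lines. A change of features removes that obstacle. The best bound for all feature maps that we can derive from published work is logarithmic. Place the instances on a circle, and let each user like one of them, dislike another, and be neutral on the rest. The feature vectors then form an antipodal set, so their dimension is at least $\log_2N$ (Danzer & Grünbaum, 1962).

Several of our tools are borrowed. The use of tangent planes in lemma 1 follows the convexity idea of Behrend (1946) and the induced matchings of Ruzsa and Szemerédi (1978). Test functions orthogonal to low-degree polynomials are standard in communication complexity (Sherstov, 2011). Hatami, Hosseini, and Lovett (2020) showed that constant sign rank is compatible with polynomially small margin, a phenomenon related to lemma 3. The upper bound uses spanning paths in the way that Alon, Moran, and Yehudayoff (2016) use them for sign rank.

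## 2 The Ranking Problems

Let $X\subset\mathbb{R}^d$ be a set of $N$ instances. A *rating table* gives, for each user $u$, a rank $y_u(x)\in\{1,\dots,k\}$ to some or all of the instances. A feature map $\Phi:X\to\mathbb{R}^D$, with $D\ge1$, *serves* $u$ if there is a vector $w$ such that

$$
y_u(x)<y_u(x')\quad\Longrightarrow\quad w\cdot\Phi(x)<w\cdot\Phi(x').
$$

Equivalently, some direction and thresholds $b_1<\dots<b_{k-1}$ reproduce all of her ratings. Ranking by cosine similarity or Euclidean distance is a special case, with at most one extra feature.

Until section 5 we take $k=3$. A function $f:X\to\mathbb{R}$ is a *normalized score* for $u$ if $f\le-1$ on rank 1, $|f|\le1$ on rank 2, and $f\ge1$ on rank 3. If $\Phi$ serves $u$, one such score is

$$
f(x)=\frac{2\,w\cdot\Phi(x)-b_1-b_2}{b_2-b_1}. \tag{2.1}
$$

In our problems, a user is a pair $u=(P,Q)$ of affine functions on $\mathbb{R}^d$. One may think of $P$ as her reason to like a movie and of $Q$ as her reason to dislike it. We consider two tables.

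**The wedge table.** The rank of $x$ is 3 if $P(x)\ge3/4$ and $Q(x)\le1/4$. It is 1 if $Q(x)\ge3/4$ and $P(x)\le1/4$. It is 2 if both values are at most $1/4$. Other instances are not rated by this user. The cuts are given by the hyperplanes $P=1/2$ and $Q=1/2$.

**The disk table.** Let $\rho_3(x)$ and $\rho_1(x)$ be the Euclidean distances from $(P(x),Q(x))$ to $(1,0)$ and to $(0,1)$, respectively. The rank is 3 if $\rho_1\ge3\rho_3$, it is 1 if $\rho_3\ge3\rho_1$, and it is 2 otherwise. This table has no missing entries. Its cuts are linear in the $q=\binom{d+2}{2}$ monomials of degree at most 2. Pairs are also easy to classify, because $y_u(x)>y_u(x')$ implies

$$
\rho_1(x)^2\rho_3(x')^2-\rho_3(x)^2\rho_1(x')^2>0,
$$

and the left side is antisymmetric and linear in $q^2$ features of the pair.

In both tables, the maximum of two linear scores ranks correctly in constant dimension. If $f_1$ and $f_2$ strictly separate the two cuts and are positive on the higher ranks, then $\max(f_1,\Lambda f_2)$ is a correct score for large $\Lambda$.

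Our proofs use only the following property, which the two tables share:

$$
y_u(x)=\begin{cases}
3&\text{if }\|(P(x),Q(x))-(1,0)\|_\infty\le1/4,\\
1&\text{if }\|(P(x),Q(x))-(0,1)\|_\infty\le1/4,\\
2&\text{if }P(x)\le1/4\text{ and }Q(x)\le1/4.
\end{cases}\tag{2.2}
$$

For the wedge table this is immediate. For the disk table, the first case gives $\rho_3\le\sqrt2/4$ and $\rho_1\ge3\sqrt2/4$, and the second is symmetric. In the third case, both distances are at least $3/4$ and differ by at most $\sqrt2$, so their ratio is at most $1+4\sqrt2/3<3$.

## 3 Analysis

Fix $d\ge4$ and $\eta\in(0,1]$, and put $m=d-1$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\eta$ and may change between occurrences. Let $n\ge2$ be an integer and write $[n]=\{1,\dots,n\}$. Both tables are invariant under affine changes of coordinates. We write an instance as $x=(s,h)$, with $s\in\mathbb{R}^m$, and work in the box

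$$
\mathcal B=[0,n+1]^m\times[0,3mn^2].
$$

Let $\Omega$ be the set of planes $T(s)=g\cdot s+g_0$ with $g\in[0,n]^m$ and $g_0\in[1,1+n^2]$. A random plane has uniformly distributed coefficients. The height of $x$ above $T$ is $\Delta_T(x)=h-T(s)$. For $T\in\Omega$ and $j\in[n]^m$, the corresponding *cell* is

$$
\Bigl\{x=(s,h):\ \|s-j\|_\infty\le\tfrac1{8m},\ \ -1\le\Delta_T(x)\le0\Bigr\}\subset\mathcal B .
$$

We say that $X\subset\mathcal B$ is *$n$-spread* if it meets every cell, and we assume this from now on. Let $x(T,j)$ be the first instance in the cell, in a fixed enumeration of $X$. Cells with different $j$ are disjoint, so $N\ge n^m$.

We measure the size of a function above $T$ by the seminorm

$$
\|f\|_T^2=\sum_{x\in X:\ \Delta_T(x)\ge1}\frac{f(x)^2}{\Delta_T(x)}.
$$

The first lemma says that in a space of small dimension, this seminorm controls most of the values just below $T$. Nothing is assumed about the functions in the space.

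**Lemma 1 (extrapolation).** *Let $E$ be a linear space of real functions on $X$. There are numbers $\ell(T,j)\ge0$ such that for all $f\in E$, $T\in\Omega$, and $j\in[n]^m$,*

$$
f(x(T,j))^2\le\ell(T,j)\,\bigl(f(x(T,j))^2+4\|f\|_T^2\bigr). \tag{3.1}
$$

*Their mean over uniformly random $T$ and $j$ is at most $C_0\dim E/n^m$, where $C_0=9^m(4m+1)$.*

**Proof.** For $\lambda\in[3,4]$, consider a paraboloid $\Pi(s)=\lambda\|s\|^2+G\cdot s+G_0$. Its tangent plane at $j$ is $\Pi_j(s)=\Pi(s)-\lambda\|s-j\|^2$. Define

$$
A(\Pi)=\{j\in[n]^m:\Pi_j\in\Omega\},\qquad Z(\Pi)=\{x(\Pi_j,j):j\in A(\Pi)\}.
$$

Take the orthogonal projection of $\mathbb{R}^{Z(\Pi)}$ onto the restrictions of the functions in $E$. Let $\ell_\Pi(j)$ be its diagonal entry at $x(\Pi_j,j)$, usually called a leverage score. The trace of a projection is its rank. This fact and the Cauchy–Schwarz inequality give

$$
\sum_{j\in A(\Pi)}\ell_\Pi(j)\le\dim E,\qquad
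f(x(\Pi_j,j))^2\le\ell_\Pi(j)\sum_{x\in Z(\Pi)}f(x)^2\quad(f\in E). \tag{3.2}
$$

Given $T$ and $j$, draw $\lambda$ uniformly from $[3,4]$ and let $\Pi(s)=T(s)+\lambda\|s-j\|^2$. Then $\Pi_j=T$. Set $\ell(T,j)=\mathbb{E}_\lambda\,\ell_\Pi(j)$.

We first bound the mean. The coefficients of $\Pi$ are $(G,G_0)=(g-2\lambda j,\ g_0+\lambda\|j\|^2)$. They lie in the box

$$
\Omega'=[-8n,n]^m\times[1,1+(4m+1)n^2],
$$

whose volume is $C_0\operatorname{vol}\Omega$. For fixed $\lambda$ and $j$, the map $T\mapsto\Pi$ is a translation of $\Omega$ onto $\{\Pi:j\in A(\Pi)\}$. Hence, for each $\lambda$,

$$
\sum_{j}\int_\Omega\ell_\Pi(j)\,dT=\int_{\Omega'}\sum_{j\in A(\Pi)}\ell_\Pi(j)\,d\Pi\le C_0\operatorname{vol}\Omega\cdot\dim E .
$$

Averaging over $\lambda$ gives the stated mean.

To prove inequality 3.1, fix $T$ and $j$. Let $x'=(s,h)\ne x(T,j)$ be an instance that belongs to $Z(\Pi)$ for some $\lambda$. Then $x'=x(\Pi_{j'},j')$, where $j'\ne j$ is the lattice point nearest to $s$. In particular, $j'$ does not depend on $\lambda$. Since $\|s-j'\|\le1/8$ and $\|s-j\|\ge7/8$,

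$$
\sigma:=\|s-j\|^2-\|s-j'\|^2\ge3/4 .
$$

We have $\Pi_{j'}(s)=T(s)+\lambda\sigma$. So whenever $x'\in Z(\Pi)$, the definition of a cell gives

$$
\lambda\sigma-1\le\Delta_T(x')\le\lambda\sigma .
$$

It follows that $1\le\Delta_T(x')\le4\sigma$. It also follows that $\lambda$ lies in a fixed interval of length $1/\sigma\le4/\Delta_T(x')$. Summing over $x'$, we obtain

$$
\mathbb{E}_\lambda\sum_{x\in Z(\Pi)}f(x)^2\le f(x(T,j))^2+4\|f\|_T^2 .
$$

Now take square roots in the second inequality of 3.2, average over $\lambda$, and apply the Cauchy–Schwarz inequality. This yields inequality 3.1. ∎

We next define the hard users. For $T\in\Omega$ and $\theta=(a,a',t,t')$ in $\Theta=[0,1]^m\times[0,1]^m\times[-2,5mn]^2$, the user $(T,\theta)$ is

$$
P(x)=a\cdot s-t-3mn\,\Delta_T(x),\qquad Q(x)=a'\cdot s-t'-3mn\,\Delta_T(x). \tag{3.3}
$$

If $\Delta_T(x)\ge1$, both values are at most $m(n+1)+2-3mn\le0$. Therefore

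$$
\Delta_T(x)\ge1\quad\Longrightarrow\quad y_{(T,\theta)}(x)=2. \tag{3.4}
$$

Users who share $T$ are thus neutral about everything at height at least 1, and they disagree about the instances $x(T,j)$. To describe the disagreement, put $o_j=-3mn\,\Delta_T(x(T,j))\in[0,3mn]$ and

$$
\pi_\theta(j)=(a\cdot j+o_j-t,\ \ a'\cdot j+o_j-t').
$$

Each coordinate of $\pi_\theta(j)$ is within $1/8$ of the corresponding coordinate of $(P,Q)$ at $x(T,j)$.

For $p\in\mathbb{R}^2$, let $\beta_p$ be the uniform probability density on the square $p+[-1/8,1/8]^2$. Let $\mathcal D_T$ be the distribution on $\Theta$ with density

$$
n^{-m}\sum_{j\in[n]^m}\beta_{(1,0)}(\pi_\theta(j)).
$$

Each summand integrates to 1 over $\Theta$, since it vanishes unless $t,t'\in[-2,5mn]$. Let $\mathcal D$ be the distribution of the user $(T,\theta)$ when $T$ is uniform and $\theta\sim\mathcal D_T$.

We compare scores with a test function that is orthogonal to low-degree polynomials. For $L\ge1$, Lagrange interpolation gives, for every polynomial $F$ of degree at most $m$,

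$$
F(1)=\sum_{i=0}^m\mu_iF(-iL),\qquad \mu_i=\prod_{0\le r\le m,\ r\ne i}\frac{1+rL}{(r-i)L}. \tag{3.5}
$$

For $i\ge1$, the factor with $r=0$ tends to zero as $L$ grows, and the other factors stay bounded. Fix $L=L(d,\eta)$ so that $\sum_{i\ge1}|\mu_i|\le\eta/8$, and define

$$
\psi=\beta_{(1,0)}-\beta_{(0,1)}-\sum_{i=1}^m\mu_i\bigl(\beta_{(-iL,0)}-\beta_{(0,-iL)}\bigr).
$$

**Lemma 2 (cancellation).** *For every $T$ and all vectors $v_j$, $j\in[n]^m$, in a Euclidean space,*

$$
\int_\Theta\Bigl\|\sum_j\psi(\pi_\theta(j))\,v_j\Bigr\|^2d\theta\le C\sum_j\|v_j\|^2 .
$$

The proof is a Fourier calculation, which we defer to the appendix. The lemma implies that scores of small norm are correct for few users.

**Lemma 3 (norm bound).** *Fix $T$, a set $J\subseteq[n]^m$ of size $(1-\delta)n^m$, and a measurable set $\Theta_0\subseteq\Theta$. Suppose that each user $(T,\theta)$ with $\theta\in\Theta_0$ has a normalized score $f_\theta$ such that*

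$$
f_\theta(x(T,j))=w_\theta\cdot v_j\quad(j\in J),\qquad\|w_\theta\|\le W,\qquad\|v_j\|\le V .
$$

*Then $\mathcal D_T(\Theta_0)\le\delta+\eta/4+C\,WV\,n^{1-m/2}$.*

**Proof.** Let $\chi=\sum_{i\ge1}|\mu_i|(\beta_{(-iL,0)}+\beta_{(0,-iL)})$, so that $\int\chi\le\eta/4$. If $\beta_p(\pi_\theta(j))>0$, the value of $(P,Q)$ at $x(T,j)$ is within $1/4$ of $p$ in each coordinate. By equation 2.2, the score $f_\theta(x(T,j))$ is then at least 1 if $p=(1,0)$. It is at most $-1$ if $p=(0,1)$, and it lies in $[-1,1]$ if $p$ is any other center that occurs in $\psi$. Hence, for $\theta\in\Theta_0$,

$$
\sum_{j\in J}(\beta_{(1,0)}-\chi)(\pi_\theta(j))
\le\sum_{j\in J}\psi(\pi_\theta(j))\,w_\theta\cdot v_j
\le W\Bigl\|\sum_{j\in J}\psi(\pi_\theta(j))\,v_j\Bigr\| .
$$

Integrate the two outer expressions over $\Theta_0$. The left integral is at least $n^m(\mathcal D_T(\Theta_0)-\delta-\eta/4)$. The volume of $\Theta$ is at most $Cn^2$. By the Cauchy–Schwarz inequality and lemma 2, the right integral is therefore at most $CWVn^{1+m/2}$. Dividing by $n^m$ completes the proof. ∎

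We can now prove the main result.

**Theorem 1 (dimension bound).** *Let $X$ be an $n$-spread set of $N$ instances, rated by the wedge table or the disk table. If $\Phi:X\to\mathbb{R}^D$ serves a user drawn from $\mathcal D$ with probability at least $\eta$, then*

$$
D\ge c\,\frac{n^{2m}}{N\log n}.
$$

**Proof.** Let $E$ be spanned by the coordinates of $\Phi$ and the constant function, so that $\dim E\le2D$. Put

$$
\tau=\frac{8C_0D}{\eta\,n^m}.
$$

If $\tau>1/2$, then $D\ge cn^m$, and the claim follows from $N\ge n^m$. Assume that $\tau\le1/2$.

Let $J_T=\{j:\ell(T,j)\le\tau\}$, and write $|J_T|=(1-\delta_T)n^m$. Lemma 1 and Markov's inequality give $\mathbb{E}_T\,\delta_T\le\eta/4$. For $j\in J_T$, inequality 3.1 implies

$$
f(x(T,j))^2\le8\tau\|f\|_T^2\qquad(f\in E).
$$

Consider the Euclidean space obtained from $(E,\|\cdot\|_T)$ by factoring out the functions of seminorm zero. The last inequality shows that evaluation at $x(T,j)$ is a well-defined linear functional on this space. It is the inner product with a vector $v_j$ of norm at most $\sqrt{8\tau}$.

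Let $\Theta_T$ be the set of $\theta$ for which $\Phi$ serves $(T,\theta)$. It is measurable, being a finite union of sets on which the ratings are constant. By equation 2.1, each such user has a normalized score $f_\theta\in E$. By implication 3.4,

$$
\|f_\theta\|_T^2\le W_T^2:=\sum_{x\in X:\ \Delta_T(x)\ge1}\frac1{\Delta_T(x)}.
$$

For fixed $x$ and $g$, the height $\Delta_T(x)$ is uniform on an interval of length $n^2$. Thus

$$
\mathbb{E}_T\,W_T^2\le\frac{N\ln(1+n^2)}{n^2}.
$$

Apply lemma 3 for each $T$, taking $w_\theta$ to be the image of $f_\theta$ in the Euclidean space above. Averaging over $T$ and using Jensen's inequality, we get

$$
\eta\le\mathbb{E}_T\,\mathcal D_T(\Theta_T)\le\frac\eta2+C\,n^{1-m/2}\sqrt{\frac{\tau N\log n}{n^2}} .
$$

Hence $\tau\ge c\,n^m/(N\log n)$. Substituting the value of $\tau$ proves the theorem. ∎

It remains to show that small spread sets are common.

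**Corollary 1 (grids and random instances).** *In each of the following cases there is a distribution over users such that, for either table, every feature map that serves a user with probability at least $\eta$ obeys the stated bound.*

1. *If $X$ is the set of integer points of $\mathcal B$, then $D\ge c\,N^{1-4/(d+1)}/\log N$.*
2. *If $X$ consists of $N$ independent uniform points of $[0,1]^d$ and $N$ is large, then with probability at least $1-1/N$ over $X$,*

$$
D\ge c\,\frac{N^{1-4/(d+1)}}{\log^3N}.
$$

**Proof.** Every cell contains an integer point $(j,h)$, so the grid is $n$-spread. It has $N=\Theta(n^{m+2})$ points, and theorem 1 gives $D\ge cn^{m-2}/\log n$. Since $(m-2)/(m+2)=1-4/(d+1)$, the first claim follows.

For the second claim, rescale the cube to $\mathcal B$. We use the $\epsilon$-net theorem (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989). For a family of VC dimension $v$, it says that $O((v\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ independent samples meet every member of probability at least $\epsilon$, except with probability $\delta$. The cells are intersections of $2d$ halfspaces, so their VC dimension is bounded in terms of $d$. Each has probability at least $cn^{-(m+2)}$. Thus, with probability at least $1-1/N$, the set $X$ is $n$-spread for

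$$
n=\bigl\lfloor(cN/\log N)^{1/(d+1)}\bigr\rfloor. \tag{3.6}
$$

Theorem 1 now gives $D\ge cn^{m-2}/\log^2N$, which implies the claim. ∎

## 4 The Mistakes of PRank with Any Kernel

Theorem 1 has a direct online consequence. If a learner keeps a direction and thresholds over a fixed feature map of smaller dimension, then for some user none of its hypotheses is correct, and it can be made to err on every round. A kernel escapes this argument, because its feature space may have dimension $N$. We show that it does not help PRank.

With three ranks, PRank starts from $w=0$ and $b_1=b_2=0$. It predicts the least $r$ with $w\cdot\Phi(x)<b_r$, where $b_3=\infty$. After a mistake, it adds $(\tau_1+\tau_2)\Phi(x)$ to $w$ and subtracts $\tau_r$ from $b_r$. We need only two facts about this update: $\tau_r\in\{-1,0,1\}$ and $\tau_r(w\cdot\Phi(x)-b_r)\le0$. Both also hold for the single-threshold variant Si-PRank.

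**Theorem 2 (mistake bound).** *Let $X$ be $n$-spread, and let $K$ be any positive semidefinite kernel on $X$ with $K(x,x)\le1$. For either table, there are a user of the form 3.3 and a sequence of her rated instances on which PRank with kernel $K$ makes at least $cn^{d-3}$ mistakes. On the wedge table, two linear perceptrons, one per cut, make at most $Cn^6$ mistakes on every such sequence.*

**Proof.** Let $\Phi$ be a feature map for $K$, and let $T$ be the constant plane $T=1$. The cells of the constant plane $1+n^2$ contain instances with $\Delta_T\ge1$. So every user $(T,\theta)$ has an instance of rank 2.

For each $\theta$, present PRank with a misranked instance for as long as there is one. If some run never stops, we are done. Otherwise, since there are finitely many distinct ratings, let $M$ be the greatest length of a run. The two facts above show that each update increases $\|w\|^2+b_1^2+b_2^2$ by at most $4+2$. Its final value is therefore at most $6M$.

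The final thresholds are integers, and an instance of rank 2 has its score in $[b_1,b_2)$. Hence $b_2-b_1\ge1$. The normalized score 2.1 is thus the inner product of $(\Phi(x),1)$, of squared norm at most 2, with a vector of squared norm at most $24M$. Lemma 3, with $J=[n]^m$ and $\Theta_0=\Theta$, gives

$$
1\le\eta/4+C\sqrt M\,n^{1-m/2}.
$$

Therefore $M\ge cn^{m-2}=cn^{d-3}$.

For the last claim, rescale $\mathcal B$ to the unit cube and append a constant coordinate. The coefficient vectors of $P-1/2$ and $Q-1/2$ then have norm at most $Cn^3$. Both functions have absolute value at least $1/4$ on rated instances. The perceptron convergence theorem bounds the mistakes on each cut by $Cn^6$. ∎

For random instances, equation 3.6 turns these bounds into $c(N/\log N)^{1-4/(d+1)}$ mistakes for PRank and $CN^{6/(d+1)}$ mistakes for the two perceptrons.

## 5 An Upper Bound on the Dimension

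The exponent in corollary 1 approaches 1 at the correct rate. The proof combines standard tools.

**Theorem 3 (upper bound).** *Let $X$ be any set of $N\ge2$ points in $\mathbb{R}^d$, where $d\ge2$. There is a feature map of dimension $O_d(k^2N^{1-1/d}\log^3N)$ that serves every user with $k$ ranks whose cuts are separable by hyperplanes.*

**Proof.** By a theorem of Chazelle and Welzl (1989), $X$ can be ordered so that every hyperplane avoiding $X$ separates $O_d(N^{1-1/d})$ consecutive pairs. The intersection of $X$ with a halfspace $H$ is then a disjoint union of $O_d(N^{1-1/d}\log N)$ dyadic intervals of this order. Let $w_H$ be the indicator vector of these intervals, and let $v_x$ be the indicator vector of the $O(\log N)$ dyadic intervals that contain $x$. Then $w_H\cdot v_x$ is 1 if $x\in H$ and 0 otherwise.

There are $O_d(N^d)$ distinct sets $H\cap X$. By the lemma of Johnson and Lindenstrauss (1984), a linear map into dimension $O_d(\epsilon^{-2}\log N)$ preserves every product $w_H\cdot v_x$ to within $\epsilon\|w_H\|\|v_x\|$. Choose $\epsilon$ so that this error is at most $1/(3k)$, which gives the stated dimension, and let $\Phi(x)$ be the image of $v_x$. For a given user, add the images of the vectors $w_H$ for the upper sides of her $k-1$ cuts. The resulting score is within $1/3$ of $y_u(x)-1$ on each rated instance, so it orders the ranks correctly. ∎

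A table with three ranks is also a table with $k$ ranks for any larger $k$. Thus, for every fixed $k\ge3$, the worst-case number of features for cuts that are halfspaces in $\mathbb{R}^d$ is $N^{1-\Theta(1/d)}$. For $k=2$ it is at most $d$.

## 6 Conclusion

Ranking by projecting is economical when its model fits the data. We have shown that a change of features cannot in general make the model fit at a reasonable cost. With three ranks and randomly placed instances, the best feature map is little smaller than a lookup table. Separate cuts, a classifier of pairs, or a maximum of two scores represent the same ratings in constant dimension.

Several questions remain. Our bounds place the constant in the exponent $1-\Theta(1/d)$ between 1 and 4. For complete tables whose cuts are linear in $q$ features, the disk table gives the exponent $1-O(1/\sqrt q)$, while the upper bound is $1-1/q$. Our tables have polynomially many distinct users, but many more than $N$, and we do not know whether $O(N)$ users can force a nearly linear dimension with three ranks. Finally, we allow the feature map to fail for most users, but a user counts as served only if all her ratings are reproduced. We do not have a comparable bound when a constant fraction of each user's ratings may be wrong.

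## Appendix: Technical Proofs

**A.1 Proof of Lemma 2.** By treating each coordinate separately, we may assume that the $v_j$ are real numbers. Write $\psi=\nu*\beta_{(0,0)}$, where $\nu$ is the following combination of point masses:

$$
\nu=\delta_{(1,0)}-\delta_{(0,1)}-\sum_{i=1}^m\mu_i\bigl(\delta_{(-iL,0)}-\delta_{(0,-iL)}\bigr).
$$

Let $F$ be a polynomial in two variables of degree at most $m$. Apply equation 3.5 to its restrictions to the two axes and subtract. The terms $\mu_0F(0,0)$ cancel, and we obtain $\int F\,d\nu=0$. By Taylor's theorem, the Fourier transform $\hat\nu(\xi)=\int e^{-2\pi\mathrm i\,\xi\cdot p}\,d\nu(p)$ satisfies $|\hat\nu(\xi)|\le C\min(1,\|\xi\|_\infty^{m+1})$. Consequently,

$$
|\hat\nu(\xi)|^2\,\bigl(1+1/\|\xi\|_\infty\bigr)^m\le C\qquad(\xi\ne0). \tag{A.1}
$$

Extend the integration over $(t,t')$ to all of $\mathbb{R}^2$, which can only increase the integral in the lemma. By Plancherel's theorem in these two variables, the extended integral equals

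$$
\int_{\mathbb{R}^2}|\hat\psi(\xi)|^2\ \mathbb{E}_{a,a'}\Bigl|\sum_jv_j\,e^{2\pi\mathrm i(\xi_1+\xi_2)o_j}\,e^{2\pi\mathrm i(\xi_1a+\xi_2a')\cdot j}\Bigr|^2d\xi, \tag{A.2}
$$

where $a$ and $a'$ are independent and uniform on $[0,1]^m$.

A uniform variable on an interval of length $r$, reduced modulo 1, has density at most $\lceil r\rceil/r\le1+1/r$. Adding an independent variable does not increase this bound. The coordinates of $\xi_1a+\xi_2a'$ are independent, so its density modulo $\mathbb{Z}^m$ is at most $(1+1/\|\xi\|_\infty)^m$. The offsets $o_j$ do not depend on $a$ or $a'$. Parseval's identity on the torus therefore bounds the expectation in expression A.2 by

$$
\bigl(1+1/\|\xi\|_\infty\bigr)^m\sum_jv_j^2 .
$$

Finally, $\hat\psi=\hat\nu\,\hat\beta_{(0,0)}$ and $\int|\hat\beta_{(0,0)}|^2=\int\beta_{(0,0)}^2=16$. With inequality A.1, this bounds expression A.2 by $C\sum_jv_j^2$. ∎
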